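# A Sharp Threshold for Spurious Minimizers of the Boggs–Tolle–Kearsley Merit Function on Gaussian Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the parameter $d$ in the slack-variable merit function of Boggs, Tolle and Kearsley must be before every local minimizer solves the underlying problem. We answer this for linear programs with $n$ variables, $m$ independent Gaussian constraint rows and unit right-hand side, where $5n\le m=O(n)$. With probability tending to one, the global minimizer is correct for every $d\le 1/4$. Spurious local minimizers, however, persist down to $d=N^{-1/3+o(1)}$, where $N=\binom mn$. For $d=N^{-\theta}$ there are $N^{1-3\theta+o(1)}$ of them if $0\le\theta<1/3$, and none if $\theta>1/3$. Unless $d$ is exponentially small, exponentially many of them are feasible to within an exponentially small tolerance. The SQP step is an ascent direction for the merit function at each of these points.

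## 1. Introduction

Our test problem is the linear program

$$\min_x\ f(x)=p^{\mathsf T}x\qquad\text{subject to:}\quad g(x)=Jx-\mathbf 1\le 0, \tag{1.1}$$

where $x\in\Re^n$, $|p|=1$, $J$ has rows $a_1^{\mathsf T},\dots,a_m^{\mathsf T}$ with $m>n\ge2$, and $\mathbf 1$ is a vector of ones. At a point $x$ with slack variables $z\ge0$, the sequential quadratic programming (SQP) method of Boggs, Tolle and Kearsley [BogTK93] solves

$$\min_\delta\ p^{\mathsf T}\delta+\tfrac12\delta^{\mathsf T}H\delta\qquad\text{subject to:}\quad g(x+\delta)\le0 \tag{1.2}$$

with $H$ positive definite. It then moves along $(\delta,q)$, where $q=-g(x+\delta)-z$. Progress is measured by the merit function

$$\psi_d(x,z)=f(x)+\bar\lambda^{\mathsf T}\bar c+\frac1d\,\bar c^{\mathsf T}\bar A^{-1}\bar c, \tag{1.3}$$

where $d>0$, $Z=\operatorname{diag}(z)$, and

$$\bar c=g(x)+z,\qquad \bar A=JJ^{\mathsf T}+Z,\qquad \bar\lambda=-\bar A^{-1}Jp .$$

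Minimizers of $\psi_d$ are taken over the set where $z\ge0$ and $\bar A$ is nonsingular. A local minimizer is *strong* if strict complementarity and the second order sufficient conditions hold. It is *spurious* if $x$ does not solve (1.1).

Two results of [BogTK93] carry a restriction on $\bar c$. Proposition 3 there says that a strong local minimizer yields a solution provided that $\bar c=0$. Proposition 5 there gives descent along $(\delta,q)$, on compact sets containing no solution, provided that $|\bar c|^2<\epsilon(d)$. It is natural to try to remove these restrictions by decreasing $d$.

We show that this requires an exponentially small $d$ even on typical linear programs. Let the rows be independent standard normal vectors, with $5n\le m=O(n)$. With probability tending to one, the following hold.

- The global minimizer of $\psi_d$ is correct for all $d\le1/4$.
- Spurious local minimizers disappear at $d=\binom mn^{-1/3+o(1)}$. For $m=5n$ this is about $2.30^{-n}$, up to a subexponential factor.
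- For some constant $\kappa>0$ and all $d\ge e^{-\kappa n}$, there are exponentially many spurious strong minimizers with $|\bar c|\le e^{-\kappa n}$.

The function (1.3) descends from Fletcher's exact penalty function [Fle70], and the associated algorithm is analyzed further in [BogKT99]. The closest later work is that of Estrin, Friedlander, Orban and Saunders [EstFOS20b]. Their penalty function with parameter $1/d$, applied to the constraints $g(x)+z=0$, $z\ge0$, is exactly $\psi_d$. They find the threshold for nonnegative curvature at a solution, and give a pointwise condition for a stationary point to be feasible. They remark that spurious minimizers are possible but seldom met in practice; an infeasible stationary point is exhibited in [EstFOS20a]. For equality constraints, Goyens, Eftekhari and Boumal [GoyEB24] give sufficient penalty values in terms of the conditioning of the Jacobian near the feasible set. To our knowledge, no earlier work determines how the required $d$ depends on the dimension.

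On the probabilistic side, Todd, Tunçel and Ye [TodTY01] bound the condition measure $\bar\chi$ of a Gaussian matrix from above. Rademacher and Shu [RadS22] show that Gaussian matrices have exponentially ill-conditioned square submatrices, and prove a related result for Gaussian polytopes. We borrow from them the idea of holding back rows and testing these against a well-separated family of subsets of the others. Ill-conditioning alone does not produce a spurious minimizer. Three quantities must be small together, and this is the source of the exponent $1/3$.

In §2 we describe the local minimizers of $\psi_d$ for a linear program in general position. The threshold is established in §3. In §4 we construct the nearly feasible minimizers and discuss the consequences.

## 2. The Merit Function for a Linear Program

This section is deterministic and uses one assumption.

**A1:** Any $n$ of the vectors $p,a_1,\dots,a_m$ are linearly independent, and at no point do more than $n$ constraints hold with equality.

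Put $\mu=\bar A^{-1}\bar c$ and $u=-J^{\mathsf T}\mu$. Direct substitution gives

$$g(x+u)=Z(\mu-\mathbf 1),\qquad \bar c^{\mathsf T}\bar A^{-1}\bar c=|u|^2+\mu^{\mathsf T}Z\mu,\qquad \psi_d=f(x+u)+\frac1d\bar c^{\mathsf T}\bar A^{-1}\bar c. \tag{2.1}$$

Writing such functions in terms of a least-norm correction $u$ goes back to Fletcher. Since $\mu_i-1\le\mu_i^2/4$, every $\lambda\ge0$ satisfies

$$\lambda^{\mathsf T}g(x+u)\le\tfrac14\|\lambda\|_\infty\,\mu^{\mathsf T}Z\mu. \tag{2.2}$$

We first record two properties that need only a moderate $d$. As in [BogTK93], $\psi_d^k$ denotes (1.3) with $\bar\lambda$ and $\bar A$ frozen at the current iterate.

**Proposition 1.** *Assume **A1**.*

*(i) If (1.1) has a solution $x^*$ with multiplier $\lambda^*$ and $d\|\lambda^*\|_\infty<4$, then $(x^*,-g(x^*))$ is the unique global minimizer of $\psi_d$.*

*(ii) Let $\lambda$ be the multiplier of (1.2) and $M=\max\{\|H\|,\|\lambda\|_\infty\}$. If $dM<8$, then $(\delta,q)$ is a descent direction for $\psi_d^k$ unless $\delta=0$ and $\bar c=0$.*

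**Proof:** By **A1**, $\lambda^*$ has $n$ positive components, so $x^*$ is unique. The identity $f+\lambda^{*\mathsf T}g\equiv f(x^*)$, together with (2.1) and (2.2), gives

$$\psi_d-f(x^*)\ge\left(\frac1d-\frac{\|\lambda^*\|_\infty}4\right)\bar c^{\mathsf T}\bar A^{-1}\bar c .$$

If $\bar c=0$, then $x$ is feasible and $\psi_d=f(x)$. This proves (i).

The derivative in (ii) is $p^{\mathsf T}(\delta-u)-\frac2d\bar c^{\mathsf T}\bar A^{-1}\bar c$. The optimality conditions for (1.2) give

$$p^{\mathsf T}(\delta-u)=-\delta^{\mathsf T}H(\delta-u)+\lambda^{\mathsf T}g(x+u).$$

By (2.2), the derivative is therefore at most

$$-(\delta-\tfrac u2)^{\mathsf T}H(\delta-\tfrac u2)-\left(\frac2d-\frac M4\right)\bar c^{\mathsf T}\bar A^{-1}\bar c .$$

□

A *basis* is a set $B$ of $n$ constraint indices. Let $J_B$ be the corresponding submatrix, and define

$$x^B=J_B^{-1}\mathbf 1,\qquad z_i^B=|g_i(x^B)|,\qquad V=\{j:g_j(x^B)>0\},\qquad h=\sum_{j\in V}a_j .$$

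At $(x^B,z^B)$ one checks by substitution that

$$\bar\lambda_B=-J_B^{-\mathsf T}p,\qquad \mu_B=-2J_B^{-\mathsf T}h,\qquad \mu_j=2\quad(j\in V), \tag{2.3}$$

and that all other components of $\bar\lambda$ and $\mu$ vanish. At any point of the domain, differentiation of (1.3) gives

$$\nabla_x\psi_d=p+J^{\mathsf T}\Big(\bar\lambda+\frac2d\mu\Big),\qquad \Gamma_i:=d\,\frac{\partial\psi_d}{\partial z_i}=d\bar\lambda_i(1-\mu_i)+\mu_i(2-\mu_i). \tag{2.4}$$

**Proposition 2.** *Assume **A1**. Every local minimizer of $\psi_d$ has the form $(x^B,z^B)$, with $\Gamma_i\ge0$ for $i\in B$. It is spurious exactly when $V\ne\emptyset$. Conversely, $(x^B,z^B)$ is a strong local minimizer if $\Gamma_i>0$ for all $i\in B$.*

**Proof:** Put $\nu=\mu+\frac d2\bar\lambda$, so that $\bar A\nu=\bar c-\frac d2Jp$. Completing squares gives

$$\psi_d=p^{\mathsf T}x+\frac1d\nu^{\mathsf T}\bar A\nu-\frac d4p^{\mathsf T}J^{\mathsf T}\bar A^{-1}Jp,\qquad \Gamma_i=1+\frac{d^2}4\bar\lambda_i^2-(\nu_i-1)^2. \tag{2.5}$$

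At a local minimizer, $J^{\mathsf T}\nu=-\frac d2p$. Hence $Z\nu=\bar c$, that is,

$$g_i(x)=z_i(\nu_i-1)\quad\text{for all } i. \tag{2.6}$$

Let $B=\{i:z_i=0\}$. Then $\Gamma_i\ge0$ on $B$. Off $B$ we have $\Gamma_i=0$, and so $\nu_i\ne1$.

Set $w=p+J^{\mathsf T}\bar\lambda$, so that $Jw=-Z\bar\lambda$. Let $\zeta_i=-z_i\bar\lambda_i/(\nu_i-1)$ off $B$ and $\zeta_i=0$ on $B$. For small $|t|$ the point $(x+tw,z+t\zeta)$ lies in the domain and satisfies (2.6) with the same $\nu$. Thus $\nu$ is constant along this line, and the first two terms of $\psi_d$ in (2.5) are affine in $t$. The second derivative of $\psi_d$ at $t=0$ is

$$-\frac d2\,y^{\mathsf T}\bar A^{-1}y,\qquad y_i=\zeta_i\bar\lambda_i .$$

It cannot be negative, so $y=0$ and hence $Z\bar\lambda=0$. It follows that $Jw=0$, so $w=0$ and $p$ lies in the span of $\{a_i:i\in B\}$. By **A1** and (2.6), $B$ is a basis and $x=x^B$. Off $B$ we have $\bar\lambda_i=0$ and $|\nu_i-1|=1$, so $z=z^B$.

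If $V\ne\emptyset$, then $x^B$ is infeasible. If $V=\emptyset$, then $\mu=0$ and $\Gamma=d\bar\lambda\ge0$, so $x^B$ is optimal.

For the converse, (2.1) shows that $x+u=x^B$ on the face $z_B=0$. On that face,

$$\psi_d=f(x^B)+\frac1d\Big(|x-x^B|^2+\sum_{j\notin B}\frac{(g_j(x^B)+z_j)^2}{z_j}\Big).$$

This function has zero gradient and a positive definite Hessian at $(x^B,z^B)$. The multipliers of the active bounds are $\Gamma_i/d>0$.

□

For example, take $p=(-1,0)$, $a_1=(0,1)$, $a_2=(\eta,1)$ and $a_3=(3\eta,2)$ with $\eta>0$, together with any other constraints that hold strictly at $(0,1)$. For $B=\{1,2\}$ we get $\Gamma_1=d/\eta$ and $\Gamma_2=7d/\eta-48$. The infeasible point $(0,1)$ thus gives a strong local minimizer whenever $d\ge7\eta$.

The next proposition identifies the three quantities that must be small.

**Proposition 3.** *Assume **A1**, and suppose that the feasible set lies in the ball $|x|\le R$. Let $(x^B,z^B)$ be a spurious local minimizer. Let $\sigma$ be the least singular value of $J_B$, with unit singular vectors satisfying $J_Bw=\sigma v$ and $J_B^{\mathsf T}v=\sigma w$. Then*

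$$V\ne\emptyset,\qquad \sigma\le d\sqrt n,\qquad |v^{\mathsf T}\mathbf 1|\le Rd\sqrt n,\qquad |w^{\mathsf T}h|\le d\sqrt n. \tag{2.7}$$

**Proof:** If $\mu_i<0$, then $\Gamma_i\ge0$ implies $|\mu_i|\le d|\bar\lambda_i|$. By (2.3), $\mathbf 1^{\mathsf T}\mu_B=-2h^{\mathsf T}x^B$. Hence

$$\tfrac12\|\mu_B\|_1+h^{\mathsf T}x^B=\sum_{i\in B,\ \mu_i<0}|\mu_i|\le d\|\bar\lambda_B\|_1\le \frac{d\sqrt n}{\sigma}.$$

Since $V\neq\emptyset$ and the point $x^B/\max_j a_j^{\mathsf T}x^B$ is feasible,

$$h^{\mathsf T}x^B\ge\max_j a_j^{\mathsf T}x^B\ge\max\{1,|x^B|/R\}.$$

The result follows from $|x^B|\ge|w^{\mathsf T}x^B|=|v^{\mathsf T}\mathbf 1|/\sigma$ and $\|\mu_B\|_1\ge|v^{\mathsf T}\mu_B|=2|w^{\mathsf T}h|/\sigma$.

□

For a sufficient condition, let $S$ be a set of $n-1$ indices. The equations $g_i=0$, $i\in S$, define a line $x^S+\tau w^S$. We normalize it by $|w^S|=1$, $x^S\perp w^S$ and $p^{\mathsf T}w^S<0$. Let $\{b_i\}_{i\in S}$ be the basis of $(w^S)^\perp$ dual to $\{a_i\}_{i\in S}$.

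**Proposition 4.** *Assume **A1**. Let $B=S\cup\{j\}$ be a basis, $w=w^S$, $T\ge10$ and $0<t\le1$. Suppose that*

$$p^{\mathsf T}w\le-1/T,\qquad |h|\le T,\qquad t\le h^{\mathsf T}w\le2t,\qquad 0<a_j^{\mathsf T}w\le2t/T^4,$$

*and that $|a_i|\le T$ and $|b_i^{\mathsf T}a_j|\ge|b_i|/T$ for all $i\in S$. Then $(x^B,z^B)$ is a spurious strong local minimizer for every $d\ge10tT$.*

**Proof:** For any $y$, the vector $\xi=J_B^{-\mathsf T}y$ has components

$$\xi_j=\frac{y^{\mathsf T}w}{a_j^{\mathsf T}w},\qquad \xi_i=b_i^{\mathsf T}y-(b_i^{\mathsf T}a_j)\,\xi_j\quad(i\in S).$$

For both $y=p$ and $y=h$, the first term of $\xi_i$ is at most $2/T^2\le1/50$ times the second in absolute value. Also $|\mu_j|\ge T^4$ and $|b_i|\ge1/|a_i|\ge1/T$. By (2.3), every $i\in B$ therefore satisfies

$$|\mu_i|\ge\tfrac{49}{50}T^2\ge98,\qquad -\frac{\bar\lambda_i}{\mu_i}\ge\frac{49}{51}\cdot\frac{|p^{\mathsf T}w|}{2h^{\mathsf T}w}\ge\frac1{5tT}.$$

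Consequently

$$\frac{\Gamma_i}{\mu_i^2}=-\frac{d\bar\lambda_i}{\mu_i}\Big(1-\frac1{\mu_i}\Big)-\Big(1-\frac2{\mu_i}\Big)\ge2\cdot\frac{97}{98}-\frac{100}{98}>0 .$$

Since $h\ne0$, the set $V$ is nonempty, and Proposition 2 applies.

□

## 3. A Sharp Threshold for the Penalty Parameter

From here on the constraints are random.

**A2:** The rows $a_1,\dots,a_m$ are independent standard normal vectors, $p$ is a fixed unit vector, and $5n\le m\le\gamma n$ for a constant $\gamma$.

Under **A2**, assumption **A1** holds almost surely. "With high probability" means with probability tending to one as $n\to\infty$. We put

$$N=\binom mn\ge5^n,\qquad T=\exp\big((\log n)^5\big).$$

Thus $T$ exceeds every fixed power of $n$ for large $n$, while $T=N^{o(1)}$.

**Proposition 5.** *Assume **A2**, and let $m\ge m'\ge5n-O(1)$. With high probability, the first $m'$ constraints confine $x$ to the ball $|x|\le14$.*

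**Proof:** We may assume $m'\le5n$. An unbounded feasible set has an extreme ray orthogonal to $n-1$ rows. The probability of this is at most $2\binom{m'}{n-1}2^{-(m'-n+1)}$.

Given $J_B$, a point $x^B$ of norm greater than $14$ satisfies each remaining constraint with probability less than $0.53$. The expected number of such feasible vertices is at most $\binom{m'}n0.53^{m'-n}$. Both bounds tend to zero, since $\binom{5n}n\le(5^5/4^4)^n$ and $(5^5/4^4)\,0.53^4<0.97$.

□

To construct minimizers, we expose the first $m'$ rows, called the *base rows*, and use two more rows to meet the conditions of Proposition 4. Let $S$ consist of $n-1$ base indices, and let $1\le K\le\log n$.

Suppose that no base constraint outside $S$ vanishes at $x^S+\tau w^S$ for $\tau$ in an open interval $I$. The set of violated base constraints is then constant on $I$. Let $s$ be the sum of $a_j^{\mathsf T}w^S$ over that set. We call $I$ a *$K$-window* for $S$ if

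$$1/K\le|x^S|\le n,\qquad p^{\mathsf T}w^S\le-1/T,\qquad |s|\le K,\qquad |\tau|\le K|x^S|\ \text{ on } I. \tag{3.1}$$

Fix $t,\omega\in(0,1]$, and let $a',a''$ be two further rows. Let $\hat x=x^S+\hat\tau w^S$ be the point of the line at which $a''^{\mathsf T}\hat x=1$. Given a window, let $E_S$ be the event that

$$\frac t{T^4}\le a''^{\mathsf T}w^S\le\frac{2t}{T^4},\qquad \hat\tau\in I,\qquad t\le s+a'^{\mathsf T}w^S\le2t,\qquad 0<a'^{\mathsf T}\hat x-1\le\omega, \tag{3.2}$$

and

$$|b_i^{\mathsf T}a''|\ge|b_i|/T\quad\text{for all } i\in S. \tag{3.3}$$

The conditions (3.2) involve only the projections of $a'$ and $a''$ onto the plane

$$\Pi_S=\operatorname{span}\{x^S,w^S\}=\{x:\ a_i^{\mathsf T}x\text{ is the same for all }i\in S\}.$$

For two such planes, let $\rho\ge\rho'$ be the cosines of their principal angles, and put $\Lambda=(1-\rho^2)(1-\rho'^2)$.

**Proposition 6.** *Fix base rows of norm at most $n$, and $K$-windows for $S$ and $S'$. For large $n$, with probabilities taken over independent standard normal $a',a''$,*

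$$\Pr(E_S)\ge\frac{t^3\omega|I|}{T^9},\qquad \Pr(E_S\cap E_{S'})\le(1+o(1))\,\frac{e^{40K^4\rho}}{\Lambda}\,\Pr(E_S)\Pr(E_{S'}).$$

*The $o(1)$ term depends only on $n$.*

**Proof:** Let $(\alpha',\beta')$ and $(\alpha'',\beta'')$ be the coordinates of $a'$ and $a''$ along $w^S$ and $x^S/|x^S|$. Taken in the order $\alpha'',\beta'',\alpha',\beta'$, they are confined by (3.2) to intervals of lengths

$$t/T^4,\qquad \alpha''|I|/|x^S|,\qquad t,\qquad \omega/|x^S|.$$

The resulting region of $\Re^4$ has volume at least $t^3\omega|I|/(T^8n^2)$. By (3.1), the four coordinates are bounded there by $1$, $2K$, $3K$ and $5K^2$, so their squares sum to less than $40K^4$. The normal density on the region is thus at least $(2\pi)^{-2}e^{-20K^4}$.

Next write $b_i=\vartheta x^S+b_i'$ with $b_i'\perp\Pi_S$. For $l\in S\setminus\{i\}$ we have $0=a_l^{\mathsf T}b_i=\vartheta+a_l^{\mathsf T}b_i'$. Hence $|b_i|\le(1+n^2)|b_i'|$. Given the four coordinates, $b_i^{\mathsf T}a''$ is normal with standard deviation $|b_i'|$. So (3.3) fails with conditional probability at most $n(1+n^2)/T=o(1)$. This proves the first bound.

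The coordinates of one row in the two planes form a normal vector $y\in\Re^4$. Its covariance has determinant $\Lambda$ and largest eigenvalue $1+\rho$. Its density is therefore at most $\Lambda^{-1/2}e^{\rho|y|^2/2}$ times the standard density. Multiply this bound over the two rows and integrate over the two regions (3.2). Restoring (3.3) changes each single probability by a factor $1-o(1)$, which gives the second bound.

□

The two planes are nearly orthogonal when $S$ and $S'$ differ in many places.

**Proposition 7.** *Assume **A2**. If $|S\setminus S'|=k$ and $0\le r<(k-2)/2$, then*

$$\mathbb E\,\Lambda^{-r}\le\Big(1-\frac{2r}{k-2}\Big)^{-4}.$$

**Proof:** Condition on the rows in $S'$. Let $U$ be the subspace on which the functionals $a_i^{\mathsf T}x$, $i\in S\cap S'$, agree. Let $W\subset U$ be the subspace on which those with $i\in S\setminus S'$ also agree with one another. Then $\Pi_{S'}\subset U$ and $\Pi_S\subset W$. The subspace $W$ is uniformly distributed in $U$, with codimension $k-1$ and dimension $j\in\{2,3\}$.

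Now $\Lambda$ is the squared factor by which projection onto $\Pi_S^\perp$ multiplies areas in $\Pi_{S'}$. It is at least the corresponding factor for $W^\perp$. By invariance we may fix $W$ and span the plane by independent standard normal vectors $\xi_1,\xi_2\in U$. The latter factor is then

$$\frac{\operatorname{dist}(\xi_1,W)^2}{|\xi_1|^2}\cdot\frac{\operatorname{dist}(\xi_2,W+\Re\xi_1)^2}{\operatorname{dist}(\xi_2,\Re\xi_1)^2}.$$

This is Wilks's product of independent beta variables, with parameters $(\frac{k-1}2,\frac j2)$ and $(\frac{k-2}2,\frac j2)$. The moment of order $-r$ of a beta variable with parameters $(a,b)$ increases with $b$. At $b=2$ it equals

$$\frac{a(a+1)}{(a-r)(a+1-r)}\le\Big(1-\frac ra\Big)^{-2}.$$

□

We can now determine the threshold. Let $Y(d)$ be the number of spurious local minimizers of $\psi_d$.

**Theorem 3.1.** *Assume **A2**, and fix $\theta\ge0$ and $\varepsilon>0$. The following hold with high probability.*

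*(i) Problem (1.1) has a unique solution $x^*$, and $(x^*,-g(x^*))$ is the unique global minimizer of $\psi_d$ for every $d\le1/4$.*

*(ii) If $\theta<1/3$, then $Y(N^{-\theta})\le N^{1-3\theta+\varepsilon}$. Moreover, at least $N^{1-3\theta-\varepsilon}$ points are spurious strong local minimizers for all $d\ge N^{-\theta}$ simultaneously.*

*(iii) If $\theta>1/3$, then $Y(d)=0$ for every $d\le N^{-\theta}$.*

**Proof:** By duality and Proposition 5, $\|\lambda^*\|_1=-f(x^*)\le14$ with high probability. Part (i) follows from Proposition 1.

*The upper bounds.* Fix a basis. We estimate the probability of (2.7) with $R=14$, using three bounds valid for any $\eta>0$.

1. If $\sigma\le\eta$, some row of $J_B$ lies within $\sqrt n\,\eta$ of the span of the others. Hence $\Pr(\sigma\le\eta)\le n^{3/2}\eta$.
2. Up to sign, $v$ is uniform on the sphere and independent of $\sigma$. Hence $\Pr(|v^{\mathsf T}\mathbf 1|\le\eta\mid\sigma)\le\eta$.
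3. Given $J_B$, for each $j\notin B$ the variable $w^{\mathsf T}a_j$ is standard normal and independent of $\sum_{l\in V\setminus\{j\}}w^{\mathsf T}a_l$. A union bound over $j$ gives $\Pr(V\ne\emptyset,\ |w^{\mathsf T}h|\le\eta\mid J_B)\le m\eta$.

The expected number of bases satisfying (2.7) is therefore at most $14mn^3Nd^3$. The conditions (2.7) become stricter as $d$ decreases. Markov's inequality and Propositions 2, 3 and 5 now give (iii) and the upper bound in (ii).

*Existence of windows.* Take $m'=m-2$ and $K=\log n$, and fix $S$. We show that with high probability $S$ has a $K$-window of length $1/T$.

Rotate the equations $J_Sx=\mathbf 1$ so that the right side lies along a coordinate axis. This shows that $(n-1)/|x^S|^2$ is chi-squared with two degrees of freedom. Also, $w^S$ is uniform up to sign. Thus $1\le|x^S|\le n$ and $p^{\mathsf T}w^S\le-1/T$ with high probability. Condition on such rows in $S$.

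The other base rows have independent standard normal coordinates $(\alpha_j,\beta_j)$ in $\Pi_S$, and $\max|\alpha_j|\le K$ with high probability. The function

$$s(\tau)=\sum_j\alpha_j\,1\{\beta_j|x^S|+\tau\alpha_j>1\}$$

is nondecreasing, with jumps $|\alpha_j|$ at the points $(1-\beta_j|x^S|)/\alpha_j$. Given the $\alpha_j$, these points are independent normal variables with standard deviations at least $1/K$. With high probability they are more than $1/T$ apart.

At $\tau=\pm|x^S|$ the terms of $s(\tau)$ are independent, with variance at most one and mean

$$\pm\frac1{2\sqrt\pi}\exp\Big(-\frac1{4|x^S|^2}\Big).$$

By Chebyshev's inequality, $s(-|x^S|)<0<s(|x^S|)$ with high probability. Let $\tau_0$ be the jump at which $s$ first becomes nonnegative. Then $(\tau_0,\tau_0+1/T)$ is the required window.

*The lower bound.* Choose a deterministic maximal family $\mathcal F$ of sets of $n-1$ base indices, with $|S\setminus S'|\ge\sqrt n$ for distinct members. By maximality,

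$$|\mathcal F|\ge\binom{m-2}{n-1}(mn)^{-\sqrt n-1}=N^{1-o(1)}.$$

Call $S$ *good* if it has the window just constructed and all base rows have norm at most $n$. Each $S$ is good with probability $1-o(1)$.

Take $a'=a_{m-1}$, $a''=a_m$, $\omega=1$ and $t=N^{-\theta}/(10T)$. Let $P_S$ be the probability of $E_S$ given the base rows. For good $S$, Proposition 6 gives

$$P_S\ge P_0:=t^3/T^{10}=N^{-3\theta-o(1)}.$$

Define

$$X=\sum_{S\in\mathcal F\ \text{good}}\frac{1_{E_S}}{P_S},$$

so that $\mathbb EX=(1-o(1))|\mathcal F|$. Since $40K^4\rho\le1/K+400K^9\rho^2$ and $e^{\rho^2}\le1/\Lambda$, we have

$$e^{40K^4\rho}/\Lambda\le e^{1/K}\Lambda^{-1-400K^9}.$$

By Proposition 7, the right side has expectation $1+o(1)$, uniformly over distinct members of $\mathcal F$. Proposition 6 then gives

$$\mathbb EX^2\le|\mathcal F|/P_0+(1+o(1))|\mathcal F|^2 .$$

For $\theta<1/3$ we have $P_0|\mathcal F|\to\infty$, so $X\ge|\mathcal F|/2$ with high probability. At least $P_0X\ge N^{1-3\theta-o(1)}$ of the events $E_S$ then occur.

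With high probability all $m$ rows have norm at most $n$, so that $|h|\le mn\le T$ for every basis. On $E_S$, the basis $S\cup\{m\}$ has $h^{\mathsf T}w^S=s+a'^{\mathsf T}w^S$ and satisfies all the hypotheses of Proposition 4. By **A1**, distinct bases give distinct points.

□

## 4. Nearly Feasible Minimizers

The minimizers constructed in §3 may lie far from the feasible set. We now show that the difficulty persists very close to it. We use two published results.

- **Neighborliness** [DonT05]. For each $\gamma>1$ there is a $c_1>0$ with the following property. With high probability, among $\lceil\gamma n\rceil$ independent standard normal points in $\Re^{n-1}$, every $\lfloor c_1n\rfloor$ are the vertices of a proper face of the convex hull. The property passes to any subsample of at least $n$ points.
- **Slepian's inequality** [Sle62]. For a centered normal vector with unit variances, the probability that all components are nonnegative does not decrease when the correlations are increased.

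**Theorem 4.1.** *Assume **A2**. There is a $\kappa=\kappa(\gamma)>0$ such that, with high probability, at least $e^{\kappa n}$ points $(x,z)$ have all of the following properties.*

*(i) The point is a spurious strong local minimizer of $\psi_d$ for every $d\ge e^{-\kappa n}$.*

*(ii) Exactly one constraint is violated at $x$, $|x|\le14$, and $|g(x)+z|\le e^{-\kappa n}$.*

*(iii) $|f(x)|\le14n^{-1/4}$, whereas $f(x^*)\le-1/\log n$.*

*(iv) For every positive definite $H$ and every $d\ge e^{-\kappa n}$, the derivative of $\psi_d$ along $(\delta,q)$ is positive.*

**Proof:** By rotational invariance we may take $p$ uniformly distributed and independent of the rows. Fix an integer $L$, hold back $L$ pairs of rows, and let $\mathcal P$ be the feasible set of the $m'=m-2L$ base rows. All constants below depend only on $\gamma$.

With high probability, $\mathcal P$ lies in the ball of radius $14$, all rows have norm at most $n$, and the standard bound $\|J\|\le3\sqrt m$ holds. Every $S$ then satisfies

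$$|x^S|\ge\sqrt{n-1}/\|J\|\ge1/(4\sqrt\gamma).$$

Put $K=56\sqrt\gamma$. The interior of any edge of $\mathcal P$ with $p^{\mathsf T}w^S\le-1/T$ is then a $K$-window, with $s=0$.

*The edges have exponential total length.* Let $\xi$ be an independent uniform unit vector, and put $\ell=\lfloor c_1n\rfloor$. The section $\mathcal P\cap\xi^\perp$ is defined by standard normal rows in dimension $n-1$. By neighborliness and polarity, with high probability every set of $\ell$ base constraints is active at some vertex of the section. Each vertex has $n-1$ active constraints, so the number of vertices is at least

$$\binom{m'}\ell\Big/\binom{n-1}\ell\ge4^\ell .$$

These vertices lie on distinct edges of $\mathcal P$.

Thus, with high probability over the base rows, $\xi^\perp$ meets at least $4^\ell/2$ edges in conditional expectation. It meets a given edge with probability $1/\pi$ times the angle that the edge subtends at the origin. This is at most $K$ times the length of the edge. The total length of the edges is therefore at least $4^\ell/(2K)$.

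*A separated family of edges.* For each edge, with probability $1-o(1)$ over $p$, we have $p^{\mathsf T}w^S\le-1/T$ and the projection of $p$ onto $\Pi_S$ has norm at most $n^{-1/4}$. By Markov's inequality, with high probability such edges carry at least half of the total length. Discard the others.

Choose a constant $c_2>0$ so small that, for large $n$ and each $S$, at most $2^\ell$ sets $S'$ have $|S\setminus S'|<c_2n$. Repeatedly select the longest remaining edge and delete all edges this close to it. The resulting family $\mathcal F$ has total length at least $2^\ell/(4K)$.

For two sets with $k=|S\setminus S'|\ge c_2n$, Proposition 7 with $r=(k-2)/4$ gives

$$\Pr(\Lambda<\Lambda_0)\le16\,\Lambda_0^{(k-2)/4}.$$

There are at most $4^m$ pairs of sets. For a small enough constant $\Lambda_0\in(0,1)$, with high probability all such pairs have $\Lambda\ge\Lambda_0$. We now fix $p$ and base rows having all the properties obtained so far.

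*One pair of rows succeeds with constant probability.* Put

$$\kappa=\frac{c_1\log2}7,\qquad t=\frac{e^{-\kappa n}}{10T},\qquad \omega=\frac{e^{-\kappa n}}2 .$$

For one held-back pair $a',a''$, let $X$ count the events $E_S$, $S\in\mathcal F$, that occur. By Proposition 6,

$$\mathbb EX\ge e^{3\kappa n-o(n)},\qquad \mathbb EX^2\le\mathbb EX+2\Lambda_0^{-1}e^{40K^4}(\mathbb EX)^2 .$$

The Paley–Zygmund inequality gives $X\ge e^{2\kappa n}$ with probability at least a constant $c_3>0$. The pairs are independent, so some pair succeeds with probability at least $1-(1-c_3)^L$.

*Many points survive the remaining rows.* Fix one of the pairs and condition on successful values of its two rows. The resulting points $\hat x$ lie in their planes $\Pi_S$, so their directions have pairwise inner products at most $\rho_0=\sqrt{1-\Lambda_0}<1$.

Divide these points into groups of $n$, and expose one more row $a$. By Slepian's inequality, the probability that $a^{\mathsf T}\hat x\ge0$ throughout a group is at most

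$$\Pr\big(\sqrt{\rho_0}\,G_0+\sqrt{1-\rho_0}\,G_i\ge0\ \text{ for } i=1,\dots,n\big)=o(1),$$

where the $G_i$ are independent standard normal variables. So with high probability at least half of the groups contain a point that satisfies the new constraint strictly. Repeat this for each of the other held-back rows. With high probability, at least $e^{2\kappa n}/(4n)^{2L}\ge e^{\kappa n}$ points survive.

A union bound over the $L$ pairs shows that the total failure probability is at most $(1-c_3)^L+o(1)$. Since $L$ is arbitrary and $\kappa$ does not depend on it, it remains only to verify (i)–(iv) for a surviving point.

Such a point violates only the constraint with row $a'$, so $h=a'$. Proposition 4 gives (i). Since $\hat x\in\mathcal P$ and $|\bar c|=2(a'^{\mathsf T}\hat x-1)\le2\omega$, we have (ii). The first bound in (iii) follows from the choice of edges. The second holds because $-p/\log n$ is feasible with high probability.

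For (iv), let $B$ be the basis of the point. The derivative is $\frac1d\sum_{i\in B}\Gamma_iq_i$, where $\Gamma_i>0$ and $q_i=-g_i(x+\delta)\ge0$. If all these $q_i$ were zero, the feasible point $x+\delta$ would equal the infeasible point $x^B$.

□

We close with the consequences and the limits of these results.

1. Proposition 3 of [BogTK93] has no useful approximate form on this family. Unless $d$ is exponentially small, a strong local minimizer can pass an exponentially small feasibility tolerance while achieving a vanishing fraction of the optimal decrease in $f$ from the origin.

2. In Proposition 5 of [BogTK93], any compact set containing one of the points of Theorem 4.1 forces $\epsilon(d)\le e^{-2\kappa n}$ for all $d\ge e^{-\kappa n}$. By Theorem 3.1, descent at all nonoptimal points requires $d\le N^{-1/3+o(1)}$. We have not shown that this value suffices for descent, since Theorem 3.1(iii) concerns local minimizers only.

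3. The approximate function $\psi_d^k$ behaves very differently. The multiplier of (1.2) satisfies $\|\lambda\|_1=-(p+H\delta)^{\mathsf T}(x+\delta)$. By Propositions 1 and 5, for bounded $|x|$ and $\|H\|$ it gives descent with a value of $d$ independent of $n$. Freezing $\bar\lambda$ and $\bar A$ thus improves the admissible parameter by an exponential factor. The algorithm of [BogTK93] performs its line search on $\psi_d^k$, and our results do not say that it is slow.

4. Both theorems apply to the function of [EstFOS20b] when the constraints $g(x)+z=0$ are penalized. Linear constraints can instead be kept explicit. However, for a fixed instance and fixed $d$, strong minimizers persist under sufficiently small $C^3$ perturbations of $g$, so the phenomenon also occurs with nonlinear constraints.

5. The results are asymptotic. The exponent $1/3$ is sharp, but $\kappa$ has not been optimized, and we have not estimated the sizes of the basins of attraction.
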